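# Robust Introductory Prices: A Short Proof for Consistent Price Paths and a Counterexample to the Literal Statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Handel and Misra (2015) on two-period minimax regret pricing. Each consumer's valuation lies between a common floor and a known individual ceiling. Ceilings differ by less than a factor of two, and the floor is below a quarter of the lowest ceiling. In the authors' explicit solution, demand is the worst case for a given pair of prices, and the second price is optimal given the resulting purchases. We call such price paths *consistent*. For consistent paths, with the first price at most the lowest ceiling and ties broken toward lower prices, we give a short proof that (1) if the ceilings are atomless with a continuous, strictly decreasing median residual, the introductory price is below the static price and the price then rises; and (2) if all ceilings are equal, both prices equal the static price. We also show that (3) the theorem is false for the min–max program as literally displayed, in which the worst case can steer the second price; and (4) the bound on the first price cannot be dropped.

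*Keywords*: minimax regret; ambiguity; pricing; new products

## 1. Introduction

### 1.1. Overview

Suppose that a monopolist will sell a new nonstorable product for two periods. Market research gives her an interval for each consumer's valuation, but no prior. Her first price earns revenue and also reveals who values the product above that price. Should she open above or below the price she would charge in a single period?

Handel and Misra (2015), henceforth HM, answer this question for heterogeneous consumers in their Theorem 2. If the intervals differ across consumers, the monopolist opens below the static price and, under worst-case demand, raises the price afterward. If the intervals are identical, she charges the static price twice. HM's proof uses three lemmas, a claim about worst-case demand, two regularity conditions, and a six-step argument. We know of no other proof. Our comparison is with the published outline, as we have not seen HM's online appendix.

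"Worst-case demand" has two meanings in that article. In the program displayed in its §3.2.2, the worst case takes account of its own effect on the second price. In the solution the authors compute (their Equation (1) and Theorem 3), the worst case is found with the second price held fixed, and that price is then required to be optimal after the resulting purchases. The two problems have different answers.

**Under the first meaning the theorem is false, so we do not prove it in that form.** We prove all of its conclusions under the second.

### 1.2. Robust Pricing

Static pricing under minimax regret was developed by Bergemann and Schlag (2008, 2011). HM is the closest work to ours. The model, the static price, the candidate second-period prices, and the purchase cutoff below are theirs, and we rederive each result that we use.

It is well known that ex ante and interim regret criteria can disagree (Hayashi 2011, Lim and Park 2026). In a maxmin durable-goods model, Libgober and Mu (2023) separate the worst case against a given price path from a worst case that also changes the seller's actions. The same distinction is at work here.

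### 1.3. Contributions

Our proof rests on one observation: relative to charging the static price twice, a price increase saves at most half of that increase in regret. One consistent path with a low introductory price attains this bound. Under HM's second regularity condition, every consistent path that opens at or above the static price has a smaller increase, or else saves nothing.

We therefore never solve for the optimal price, differentiate a value function, or locate the point at which the monopolist switches between raising and cutting. We also need neither HM's first regularity condition nor a density.

Section 2 sets up the static problem. Section 3 proves the theorem and states two counterexamples that mark its limits, and §4 concludes. The proof of the theorem does not use the appendix.

## 2. Static Pricing Under Ambiguity

### 2.1. Model Setup and Assumptions

There is a unit mass of consumers, and marginal cost is zero. A consumer with *ceiling* $h$ has a fixed valuation $v\in[v_L,h]$ and buys in any period in which the price is at most $v$. Prices are positive. The monopolist knows each ceiling. Ceilings have distribution $G$, with lowest value $a$ and highest value $b$ (HM's $v_{H-}$ and $v_{H+}$). As in HM,

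$$0\le v_L<a/4,\qquad b<2a .$$

Regret in a period is the sum of all valuations minus revenue. Like HM, we write suprema as maxima by allowing a valuation $x^-$ just below a price $x$. An indifferent monopolist chooses the lowest price, and "median" means the lowest median.

Let $m$ be the median ceiling, and let $H$ be the mean ceiling in the upper half of the market (any half, if $G$ is degenerate). Define $M(x)=\operatorname{med}(h\mid h>x)$. When $G$ is nondegenerate we assume the following.

**Assumption 1 (Decreasing Median Residual).** *$G$ has no atoms, $M$ is continuous, and $M(x)-x$ is strictly decreasing on $[a,b)$.*

HM assume a continuous bounded density and two conditions:

- (I) $\partial M/\partial q>-M/q$, where $q=1-G(x)$;
- (II) $M'(x)<1$.

Their density assumption and (II) imply Assumption 1.

### 2.2. The Static Price

At price $s$, the maximum regret from a consumer with ceiling $h$ is
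$$\rho(s,h)=\max\{\min(s,h),\,h-s\}.$$
For a set $B$ of consumers, let $f_B(s)=\int_B\rho(s,h)$.

**Lemma 1.** *If $B$ has positive mass, $f_B$ is strictly decreasing up to half the median ceiling of $B$ and nondecreasing afterward. In particular, the static price is $p^*=m/2$.*

*Proof.* For $s\le b/2$ we have $\rho=h/2+|s-h/2|$, and total absolute deviation falls until the median and does not fall afterward. For $s\ge b/2$ we have $\rho=\min(s,h)$, which is nondecreasing. □

Charging $p^*$ twice has maximum regret $2E\rho(m/2,h)=H$. This is our benchmark.

## 3. Dynamic Pricing Under Ambiguity

Write $p$ for the first price and $s$ for the second. Except in Proposition 3, we take $p\le a$. HM's second-period information sets presuppose this, since they give every nonbuyer the new ceiling $p$.

### 3.1. Second-Period Pricing

The monopolist observes the set $B$ of first-period buyers, which has mass $q$. She chooses $s$ to minimize maximum second-period regret $r(s)$. Nonbuyers have $v\in[v_L,p)$ and buyers have $v\in[p,h]$, so

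$$
r(s)=\begin{cases}
(1-q)(p-s)+\int_B(h-s), & s\le \min(v_L,p),\\
(1-q)\max\{s,p-s\}+\int_B(h-s), & v_L<s\le p,\\
(1-q)p+f_B(s), & s>p.
\end{cases}\tag{1}
$$

**Lemma 2.**

(i) *If she chooses $s>p$, then $2s$ is the median ceiling of the buyers.*

(ii) *If $p>2v_L$, her best price not exceeding $p$ is $p/2$ when $q\le1/2$, and $p$ when $q>1/2$.*

(iii) *If $p>2v_L$, $q\ge1/2$, and every buyer has $h>2p$, she chooses $s>p$.*

*Proof.* We have $r(p)\le(1-q)p+f_B(p)$, with equality if every buyer has $h>2p$. So she raises the price only if $f_B$ falls beyond $p$, and Lemma 1 gives (i).

If $p>2v_L$, then $r$ has slope $-1$ up to $p/2$ and slope $1-2q$ from there to $p$. This gives (ii).

In case (iii), no price below $p$ improves on $r(p)=(1-q)p+f_B(p)$, while $f_B$ falls strictly beyond $p$ by Lemma 1. □

### 3.2. First-Period Pricing

Let $W(p,s)$ be the maximum two-period regret of the price path $(p,s)$, with valuations the same in both periods. A *worst-case demand* for the path is a profile of valuations that attains $W(p,s)$.

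**Definition.** A path $(p,s)$ is *consistent* if some worst-case demand for it produces first-period purchases after which the monopolist chooses $s$. An *optimal* path minimizes $W$ among consistent paths.

Two calculations are needed. First, let $v_L<p<s\le b/2$. A consumer buys never, once, or twice, and the worst valuations in these cases are $p^-$, $s^-$, and $h$. Hence

$$W(p,s)=E\max\{2p,\;2s-p,\;2h-p-s\}.\tag{2}$$

The third term exceeds the first exactly when $h$ exceeds the *cutoff*
$$t=(3p+s)/2 .$$
So all consumers with $h>t$ buy in the first period under any worst-case demand.

Second, let $p>v_L$ and $s\le a$. Give the upper half of the market the valuations $v=h$, and give the lower half $v=p^-$. The upper half has mean regret $2H-p-s$. The lower half has regret $2p$ if $s\ge p$, and $3p/2$ if $s=p/2$. Averaging,

$$W(p,s)\ge H-\frac{s-p}{2}\quad\text{if } s\ge p,\qquad\qquad W(p,p/2)\ge H.\tag{3}$$

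**Theorem 1 (HM's Theorem 2 for Consistent Paths).** *Consider consistent paths with $p\le a$.*

(a) *Under Assumption 1, some consistent path has strictly lower regret than every consistent path with $p\ge p^*$ or $s\le p$. Thus every optimal path has $p<p^*$ and $s>p$.*

(b) *If $G$ is degenerate, the optimal path with the lowest introductory price is $p=s=p^*$.*

*Proof.* For (a), let $d=M(m)-m>0$.

*Step 1. A consistent path with regret $H-d/3$.* Take
$$p=\frac m2-\frac d6,\qquad s=\frac m2+\frac d2 .$$
Its cutoff is $t=m$. Assumption 1 gives $d<M(a)-a=m-a$, and therefore $p>a/2>2v_L$. Adding $2d<2m-2a$ to $m+d\le b<2a$ gives $3d<m$, which is equivalent to $2s-p<2p$.

By (2), the worst-case buyers are then exactly the upper half of the market. They all have $h>m>2p$, so by Lemma 2(iii) and (i) the monopolist chooses $M(m)/2=s$. The path is consistent, and its regret is $H-(s-p)/2=H-d/3$.

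*Step 2. Consistent paths with $s\le p$ have regret at least $H$.* If $p>2v_L$, this follows from Lemma 2(ii) and (3). Otherwise $p+s<a$, and the valuations $v=h$ give $W\ge2Eh-a\ge H$.

*Step 3. Consistent paths with $p^*\le p<s$ have regret above $H-d/3$.* By Lemma 2(i), $2s$ is the median ceiling of the worst-case buyers. Hence $m\le2p<t<2s\le b$. The buyers include everyone with $h>t$, and adding consumers with lower ceilings cannot raise their median. By Assumption 1,
$$2s\le M(t)<t+d .$$
Therefore $3(s-p)=4s-2t<2d$, and (3) gives $W>H-d/3$. This proves (a).

*Step 4. The degenerate case.* Here $h=H=m$. On the path $(m/2,m/2)$, the valuation $m$ and the valuation $(m/2)^-$ both give the maximum regret $m$. If everyone buys, the monopolist keeps the price, by Lemma 2(i) and (ii). So this path is consistent.

On any other consistent path with $p\le m/2$, Lemma 2(i) gives $s\le m/2$. Then $p+s<m$, and $W\ge2m-p-s>m$. On a consistent path with $p>m/2$, Lemma 2(i) gives $s\le p$, and Step 2 applies unchanged to give $W\ge m$. □

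Intuitively, the monopolist saves regret by raising her price, and the increase she will carry out is at most two-thirds of the median residual at the cutoff. If she opens at or above the static price and then raises it, the cutoff lies above the median, where the residual is smaller.

Not every first price need belong to a consistent path. However, Steps 2 and 3 use only that $s$ is one of the candidates in Lemma 2, and not that it is the best of them. So a first price $p\in[p^*,a]$ is beaten whichever candidate is paired with it. The tie-breaking rule in (b) is needed, because $(2m/3,m/3)$ with no first-period buyers is also consistent and has regret $m$.

### 3.3. Uniform Ceilings

The next result shows that an optimal path exists, and that optimizing over consistent paths reproduces HM's explicit solution.

**Proposition 1.** *Under Assumption 1 and the restriction $p\le a$, an optimal path exists. If $G$ is uniform, it is*
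$$p=\frac{49a+23b}{144},\qquad s=\frac{7a+17b}{48}.$$

*Proof.* See §A.1. □

These are exactly the two prices in HM's Theorem 3.

### 3.4. Limits of the Result

HM's displayed program minimizes a different function, which we call $V(p)$. It is the supremum of two-period regret over valuation profiles, when each profile faces the second price that its own purchases induce.

**Proposition 2.** *There is a market satisfying all of HM's assumptions, including (I) and (II), in which $p^*+1\le a$ and*
$$V(p^*+1)<\inf_{p\le p^*}V(p).$$

*Proof.* See §A.2. □

In this market, the worst case for a low introductory price includes extra buyers with modest ceilings. They pull down the buyers' median and so hold down the second price. A calculation that keeps the second price fixed misses this effect.

**Proposition 3.** *There is a market satisfying all of HM's assumptions in which, if first prices above $a$ are allowed, a consistent path with $p>a>p^*$ has lower regret than every consistent path with $p\le a$.*

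*Proof.* See §A.3. □

### 3.5. Summary of Results

**Table 1.** HM's Theorem 2 for nondegenerate $G$ under their assumptions

| Problem | First prices allowed | Conclusion |
|---|---|---|
| Consistent paths | $p\le a$ | True, even without (I) (Theorem 1) |
| Consistent paths | All | False (Proposition 3) |
| Displayed min–max program | $p\le a$, or all | False (Proposition 2) |

## 4. Conclusion

For consistent paths that open no higher than the lowest ceiling, HM's introductory discount follows from a decreasing median residual and a comparison with one explicit path. The result has two limitations. A price above the lowest ceiling can do better, and the discount can become a premium when the worst case steers the second price. We leave open which conditions on $G$ restore the discount in the latter problem.

## Appendix

### A.1. Proof of Proposition 1

Set $M(t)=m$ for $t<a$, and define
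$$\psi(t)=E\max\{t,2h-t\},\qquad \Phi(t)=\psi(t)-\frac{M(t)-t}{3}.$$
The function $\psi$ has slope $2G(t)-1$, so it is nonincreasing up to $m$ and nondecreasing afterward, with $\psi(m)=H$. The function $M(t)-4t/3$ is continuous and strictly decreasing. It is positive at $0$ and negative at $m$, because $3d<m$. Let $t_0$ be its zero. We show that the least regret of a consistent path is $\min_{[t_0,m]}\Phi$.

*Lower bound.* Consistent paths with $s\le p$ have $W\ge H>\Phi(m)$ by Step 2. Take a consistent path with $s>p$. As in Step 3, $2s\le M(t)$. Equation (2) holds even if $p\le v_L$, since then $2s-p>2p$. Put
$$c=\max\{2p,2s-p\},\qquad \tau=\frac{c+p+s}{2}=\max\{t,3s/2\}.$$
Then (2) reads $W=\psi(\tau)-(p+s-c)/2$.

- If $t\ge t_0$, then $3s/2\le3M(t)/4\le t$. So $\tau=t$ and $W=\psi(t)-(2s-t)/3\ge\Phi(t)$. For $t>m$, Assumption 1 gives $\Phi(t)>\Phi(m)$.
- If $t<t_0$, then $2s\le M(t_0)=4t_0/3$, so $\tau\le t_0$. Also $c\ge\frac23(2p)+\frac13(2s-p)=p+2s/3$. Hence $W\ge\psi(t_0)-s/6\ge\psi(t_0)-t_0/9=\Phi(t_0)$.

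*Attainment.* For $t\in[t_0,m]$, take $s=M(t)/2$ and $p=(2t-s)/3$. Then $v_L<m/3\le2s/3\le p<t/2<s$. By (2), the set $\{h>t\}$ is a worst-case set of buyers and $W=\Phi(t)$. Here $q\ge1/2$, and every buyer has $h>2p$.

If $p>2v_L$, the path is consistent by Lemma 2. If $p\le2v_L$, then $p<a/2$, and (1) gives
$$r(x)-r(a/2)=qa/2-x>0\quad\text{for } x\le v_L .$$
On $(v_L,p]$ the slope of $r$ is $1-2q\le0$, and $r$ falls strictly beyond $p$. So the path is again consistent. Since $\Phi$ is continuous, an optimal path exists.

*Uniform case.* Here $M(t)=(t+b)/2$ on $[a,b)$. Thus $\Phi'=-2/3$ below $a$, and $\Phi'=2G-5/6$ above $a$. The unique minimizer is $t=(7a+5b)/12$. It is below $m$, and it exceeds $t_0$ because $11b<35a$. Substituting it into $s=M(t)/2$ and $p=(2t-s)/3$ gives the stated prices. □

### A.2. Proof of Proposition 2

*The market.* Let $v_L=0$. Rank consumers from the top by $u\in[0,1]$, and let $h(u)$ be the ceiling at rank $u$. Fix a small $\varepsilon>0$ and a continuous $\varphi\ge0$ supported on $[1/3,1/3+\varepsilon]$ with integral $14$. Define
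$$-h'(u)=\varepsilon+\varphi(u)+\varphi(u/2),\qquad h(1/2)=m .$$
The density of $G$ is $1/|h'|$, which is continuous, positive, and bounded. Apart from a mass $3\varepsilon$, consumers form three clusters. Each has mass $1/3+O(\varepsilon)$, and they lie within $\varepsilon$ of $m+14$, $m$, and $m-28$. All $O(\varepsilon)$ terms in this proof are uniform in $m$.

Since $M(h(u))=h(u/2)$ and $\varphi(u/4)=0$,
$$M'(h(u))=\frac{h'(u/2)}{2h'(u)}\le\frac12 .$$
So (II) holds. Condition (I) says that $h(u)+uh'(u)>0$ for $u\le1/2$. Given $\varepsilon$, choose $m$ large enough that this holds, that $b<2a$, and that $m/2+7\le a$.

*Prices $p\le m/2$.* Let $q=2/3+2\varepsilon$. Give consumers with $u\le q$ the valuations $h(u)$, and give the rest $p^-$. The buyers' median ceiling is $h(1/3+\varepsilon)\le m+\varepsilon$. By Lemma 2, $p\le s\le m/2+\varepsilon$. Total regret is
$$2\int_0^q h(u)\,du-qs+(2-3q)p .$$
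Since $2-3q<0$, this decreases in both prices. Evaluating it at $p=m/2$ and $s=m/2+\varepsilon$ gives
$$V(p)\ge m+2\int_0^q\bigl(h(u)-m\bigr)\,du-q\varepsilon=m+\frac{28}{3}-O(\varepsilon).$$

*The price $p=m/2+1$.* Take any valuation profile. First-period regret is at most $r(p)$. Second-period regret is at most $\min r\le\frac12r(p)+\frac12r(m/2+7)$. So total regret is at most
$$\tfrac32\,r(p)+\tfrac12\,r(m/2+7).$$
By (1), a nonbuyer contributes $2p=m+2$ to this bound. A buyer with ceiling $m+x$ contributes
$$m+\tfrac32(x-1)+\tfrac12\max\{7,x-7\}.$$
At $x=14$, $0$, and $-28$, this equals $m+23$, $m+2$, and $m-40$. Taking the larger of the two contributions for each consumer,
$$V(m/2+1)\le m+\frac{23+2+2}{3}+O(\varepsilon)=m+9+O(\varepsilon).$$
Since $9<28/3$, the claim follows for small $\varepsilon$. Neither bound depends on how ties are broken. □

### A.3. Proof of Proposition 3

Let $v_L=0$, $h(0)=19$, and $-h'(u)=\varepsilon+\chi(u)$. Here $\chi\ge0$ is continuous, is supported on $[1/2+\varepsilon,1/2+2\varepsilon]$, and has integral $9$. Slightly more than half of the ceilings lie within $\varepsilon$ of $19$, and all but a mass $\varepsilon$ of the rest lie within $\varepsilon$ of $10$. For small $\varepsilon$ we have $b<2a$, and (I) and (II) hold by the formulas in §A.2.

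Consider a consistent path with $p\le a$. If $s\le p$, then $W\ge H$ by Step 2. If $s>p$, then (2) and $\max\{2p,2s-p\}\ge p+2s/3$ give $W\ge H-s/6$, where $s\le19/2$. Since $H\ge19-\varepsilon$, in both cases $W>17$ for small $\varepsilon$.

Now take $(p,s)=(13,6.5)$. A consumer who never buys yields regret at most $13$. One who buys twice yields at most $38-19.5=18.5$. One who buys only in the second period yields up to $2\min(h,13)-6.5$. This last amount always exceeds $13$, and it equals $19.5$ whenever buying twice is possible. So nobody buys in the first period under worst-case demand, and
$$W=2E\min(h,13)-6.5=16.5+O(\varepsilon).$$
The monopolist then faces a static problem with ceilings $\min(h,13)$, whose median is $13$. By Lemma 1 she chooses $6.5$. The path is therefore consistent, and its regret is below $17$. □
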